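\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{coro}[thm]{Corollary}
\title{A CRITICAL EXPONENT AND A SHARP MODULUS FOR THE FR\'ECHET SUBDIFFERENTIAL OF AUTONOMOUS INTEGRAL FUNCTIONALS.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent E. Giner proved that, under a lower compactness property, every $q$-integrable selection of the Fr\'echet subdifferential of an integrand is a Fr\'echet subderivative of the integral functional on $L_p$, where $q=p/(p-1)$. We study how far this inclusion can be improved to an equality, on a probability space and for $1<p<\infty$. Call $x_0\in L_p(\Omega,\R^d)$ exact if equality holds at $x_0$ for every autonomous Borel integrand with this compactness property. If $d\geq2$ and $p\geq d/(d-1)$, the exact points are those with a purely atomic law. If $p<d/(d-1)$, then $x_0$ is exact as soon as its law has a density with an $L_1$-modulus of continuity $\sigma$ satisfying $\sum_k(\sigma(2^{-k})/k)^{1-d/q}<\infty$; at such a point, lower compactness alone is equivalent to the subdifferentiability of the functional. The condition on $\sigma$ is optimal. Whenever the series diverges, we construct a density with modulus $\sigma$ and a H\"older integrand which is almost nowhere subdifferentiable for this density, although its integral functional is Fr\'echet differentiable at every point with this law.
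\end{abstract}

\section{Introduction}
Optimality conditions in the calculus of variations become usable when a subderivative of an integral functional can be read, almost everywhere, as a subderivative of the integrand. For convex integrands this passage goes back to R. T. Rockafellar \cite{Ro}. For the Fr\'echet subdifferential $\partial^F$ of a nonconvex functional $I_f(x)=\int_\Omega f(x)d\mu$, the case of $L_1$ over an atomless measure was settled by N. H. Chieu \cite{Ch} and J.-P. Penot \cite{Pe}. On $L_p$, $1<p<\infty$, Penot characterized the subderivatives by a growth condition. E. Giner \cite{Gi} extended this characterization, and proved that
\begin{equation}\label{incl}
L_q(\partial^Ff(x_0))\subseteq\partial^FI_f(x_0)
\end{equation}
whenever $f$ has the Fr\'echet differential lower compactness property at $x_0$. The left side is the set of $q$-integrable selections of $\partial^Ff(x_0(\cdot))$.

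For necessary conditions one needs the opposite inclusion. The exact formulas known to us ask for regularity of the integrand: see E. Giner and J.-P. Penot \cite{GP}, and P. Evgeniev \cite{Ev} for recent results on the Clarke subdifferential. When $f$ is autonomous, that is independent of $\omega\in\Omega$, $I_f$ is the lift of the potential energy $\nu\mapsto\int fd\nu$ on the Wasserstein space. There too the subdifferential is computed under assumptions on the potential, \cite{AGS} Section 10.4, \cite{LTD}.

In this article $f$ is an arbitrary autonomous Borel integrand on $\R^d$, $\mu$ is a probability, $1<p<\infty$, and the assumptions bear on the law $\nu$ of $x_0$. We call $x_0$ exact if (\ref{incl}) is an equality for all such integrands having Giner's compactness property. The difficulty is that the subdifferentiability of $I_f$ controls $f$ at each scale only outside a small set, and this set may move with the scale. A related gap, between differentiability in measure and approximate differentiability, was exhibited by L. Ambrosio and J. Mal\'y \cite{AMa}.

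Section 2 converts a lower estimate of $I_f$ into a weak type estimate at each scale. Section 3 proves a theorem of Stepanov type which passes from these estimates to a pointwise bound at all scales, Theorem \ref{step}. It requires $q>d$, that is $p<d/(d-1)$ (no restriction if $d=1$), and a density whose $L_1$-modulus of continuity $\sigma$ satisfies
$$\sum_{k\geq1}\Big(\frac{\sigma(2^{-k})}{k}\Big)^{1-d/q}<\infty.\leqno(\Sigma)$$
Section 4 contains the two main results, both for $q>d$. If $\nu$ has such a density, then $x_0$ is exact, and the pointwise subdifferentiability assumed in \cite{Gi} Theorem 10.2 follows from lower compactness (Theorem \ref{main}). Conversely, every modulus for which $(\Sigma)$ fails admits a counterexample (Theorem \ref{sharp}). For $\sigma(r)=(\log 1/r)^{-a}$ near $0$, the condition reads $a>d/(q-d)$.

Section 5 treats the other exponents and the singular laws, Theorem \ref{crit}. If $q\leq d$, only the purely atomic laws give exact points. For every $p$, a singular continuous part prevents exactness; this last statement rests on a theorem of G. De Philippis and F. Rindler \cite{DR}. In particular a nondegenerate Gaussian vector is exact if and only if $p<d/(d-1)$. Thus the threshold $q>d$ of L. Cesari \cite{Ce} and A. P. Calder\'on \cite{Ca} for the differentiability of Sobolev functions governs a functional which contains no derivative. For $q>d$ our condition is optimal among conditions on the modulus; we do not characterize the individual densities which give exact points.

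\section{Preliminaries}
Throughout, $(\Omega,\mathbb{T},\mu)$ is a complete probability space, $1<p<\infty$ and $q=p/(p-1)$. The space $\R^d$ carries the maximum norm $\|\cdot\|$, so that the open balls $B(y,r)$ are cubes. Gradients are measured in the dual norm $\|\cdot\|_*$, and $|A|$ is the Lebesgue measure of $A$. Dyadic cubes are half-open, and those of generation $k$ have side $2^{-k}$. The letter $C$ denotes constants which may change from line to line.

Let $x_0\in L_p(\Omega,\R^d)$ have law $\nu$. An {\it integrand} is a Borel function $f:\R^d\to\overline{\R}$ such that $f(x_0)$ is integrable, and $I_f(x)$ is the upper integral of $f(x)$. For a function $F$ on a normed space, finite at $a$, $\partial^FF(a)$ is the set of continuous linear forms $a^*$ such that $F(a+h)\geq F(a)+\langle a^*,h\rangle-o(\|h\|)$.

\begin{Def} (\cite{Gi} Section 8) The integrand $f$ has the Fr\'echet differential lower compactness property (Fr\'echet-dlcp) at $x_0$ if, whenever $r_n\to0_+$ and $(h_n)_n$ is bounded in $L_p$, the negative parts of $r_n^{-1}(f(x_0+r_nh_n)-f(x_0))$ are eventually uniformly integrable.
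\end{Def}

\begin{thm}\label{giner} (\cite{Gi} Theorem 10.9 and Corollary 10.10) If $\partial^FI_f(x_0)\neq\emptyset$, then $f$ has the Fr\'echet-dlcp at $x_0$. If $f$ has the Fr\'echet-dlcp at $x_0$, then (\ref{incl}) holds.
\end{thm}

\begin{Def} The point $x_0$ is exact in $L_p$ if $\partial^FI_f(x_0)=L_q(\partial^Ff(x_0))$ for every integrand $f$ with the Fr\'echet-dlcp at $x_0$.
\end{Def}

When $f(y)$ is finite and $\xi\in\R^d$, set
$$D_r(y,\xi)=\sup_{z\in B(y,r)}\big(f(y)+\xi\cdot(z-y)-f(z)\big),\qquad D_r(y)=D_r(y,0).$$
Thus $\xi\in\partial^Ff(y)$ means that $D_r(y,\xi)=o(r)$. Choose a countable set $Z$ such that the graph of $f|_Z$ is dense in the graph of $f$. The supremum may be restricted to $z\in Z$, so $D_r$ is Borel.

\begin{lem}\label{weak} Let $x^*\in L_q(\Omega,\R^d)$ and $\epsilon,r>0$. Suppose that $I_f(x_0+h)\geq I_f(x_0)+\langle x^*,h\rangle-\epsilon\|h\|_p$ whenever $\|h\|_p\leq r$. Then for all $\lambda>0$,
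$$\mu\{D_r(x_0,x^*)>\lambda r\}\leq(\epsilon/\lambda)^q.$$
In particular, if $x^*\in\partial^FI_f(x_0)$, then $r^{-1}D_r(x_0,x^*)\to0$ in measure as $r\to0$.
\end{lem}
Proof of Lemma \ref{weak}. Let $S$ be the set in question. Taking at each $\omega\in S$ the first suitable point of $Z$, we obtain a measurable $h$, null outside $S$, such that $\|h\|<r$ and $f(x_0+h)\leq f(x_0)+x^*\cdot h-\lambda r$ on $S$. Hence $\lambda r\mu(S)\leq\epsilon\|h\|_p\leq\epsilon r\mu(S)^{1/p}$. $\;\Box$

\begin{prop}\label{atom} If $\nu$ is purely atomic, then $x_0$ is exact.
\end{prop}
Proof of Proposition \ref{atom}. Let $x^*\in\partial^FI_f(x_0)$, let $a$ be an atom of $\nu$, and set $S=\{x_0=a\}$. The functions $\xi\mapsto r^{-1}D_r(a,\xi)$ are $1$-Lipschitzian when finite, and their values at $x^*$ tend to $0$ in measure on $S$. Therefore they tend to $0$ at each point of the essential range of $x^*|_S$. So $x^*\in\partial^Ff(a)$ almost everywhere on $S$. Theorem \ref{giner} gives the other inclusion. $\;\Box$\\

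The next lemma is the usual device for proving Stepanov's theorem, see \cite{Ma}.

\begin{lem}\label{lip} There are Lipschitz functions $g_m$ and Borel sets $F_m$, $m\geq1$, such that $f=g_m$ on $F_m$, $f\geq g_m$ on a neighbourhood of $F_m$, and $\bigcup_mF_m$ contains every point $y$ where $f(y)$ is finite and $D_r(y)=O(r)$ as $r\to0$.
\end{lem}
Proof of Lemma \ref{lip}. Set $g_m(y)=\inf_z\{\max(f(z),-m)+2m^2\|y-z\|\}$ and $F_m=\{f=g_m>-m\}$. On the open set $\{g_m>-m\}$ we have $g_m\leq f$. If $y$ is as stated and $m$ is large, then $|f(y)|<m$ and $f(z)\geq f(y)-m\|z-y\|$ on $B(y,1/m)$. This gives $g_m(y)=f(y)$. $\;\Box$

\section{A theorem of Stepanov type}
In this section and the next, $q>d$ and $\theta=1-d/q\in(0,1)$.

\begin{Def} A modulus is a nondecreasing subadditive function $\sigma:(0,\infty)\to(0,\infty)$ which tends to $0$ at $0$. A function $w\in L_1(\R^d)$ has modulus $\sigma$ if, for some $C$ and all $e\neq0$,
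$$\int|w(y+e)-w(y)|dy\leq C\sigma(\|e\|).$$
\end{Def}
We write $\sigma_k=\sigma(2^{-k})$. Subadditivity gives $\sigma_j\leq2^{k-j}\sigma_k$ for $j\leq k$.

\begin{thm}\label{step} Let $q>d$, and let $w\geq0$ be integrable with a modulus satisfying $(\Sigma)$. Let $f:\R^d\to\overline{\R}$ be Borel and finite almost everywhere on $\{w>0\}$. Suppose that for some $C$ and $r_0>0$,
\begin{equation}\label{hyp}
\int_{\{D_r>\lambda r\}}w\,dy\leq C\lambda^{-q}\qquad(\lambda>0,\ 0<r\leq r_0).
\end{equation}
Then $D_r(y)=O(r)$ as $r\to0$, for almost every $y\in\{w>0\}$.
\end{thm}
Proof of Theorem \ref{step}. We may assume that $w$ is Borel and that $f$ is finite on $\{w>0\}$. We shall locate the holes of a superlevel set of $w$, and fill them by a construction of Whitney type so as to obtain a Sobolev minorant of $f$. Three lemmas are needed.

\begin{lem}\label{seq} There is a sequence with $1\leq L_k\leq L_{k+1}\leq2^{1/(2d)}L_k$ such that
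$$\sum_kL_k^{d-q}<\infty,\qquad\sum_k(L_{k+1}^d-L_k^d)\sigma_k<\infty.$$
\end{lem}
Proof of Lemma \ref{seq}. Normalize $\sigma_1\leq1$. The numbers $\Lambda_j=(j/\sigma_j)^{1/q}\geq1$ increase with $j$, so $L_k=\min_{1\leq j\leq k}2^{(k-j)/(2d)}\Lambda_j$ satisfies the first inequalities. Summing geometric series gives $\sum_kL_k^{d-q}\leq C\sum_j\Lambda_j^{d-q}$, which is finite by $(\Sigma)$. Next, $\sigma_k=\sum_{j\geq k}(\sigma_j-\sigma_{j+1})$ and $L_{j+1}^d\leq2\Lambda_j^d$. Hence the second series is at most
$$2\sum_jj^{1-\theta}\sigma_j^{\theta-1}(\sigma_j-\sigma_{j+1})\leq\frac2\theta\sum_jj^{1-\theta}(\sigma_j^\theta-\sigma_{j+1}^\theta)\leq\frac2\theta\sum_kk^{-\theta}\sigma_k^\theta<\infty,$$
where we used $j^{1-\theta}\leq\sum_{k\leq j}k^{-\theta}$. $\;\Box$

\begin{lem}\label{holes} For almost every $c>0$ the set $A=\{w>c\}$ has the following property. To each integer $k_0\geq2$ corresponds a $1$-Lipschitz function $\delta\geq0$ such that, with
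$$O_k=\{\delta\leq2^{-k}\},\qquad H_k=O_k\setminus O_{k+1},\qquad G=\{\delta=0\},$$
$(a)$ $|A\cap B(y,2^{-k})|\geq\frac12 2^{-kd}$ for $k\geq k_0$ and $y\in O_k$; in particular $|G\setminus A|=0$,\\
$(b)$ $O_{k_0}$ is bounded and $\sum_{k\geq k_0}L_k^d|H_k|<\infty$,\\
$(c)$ each density point of $A$ belongs to $G$ when $k_0$ is large enough.
\end{lem}
Proof of Lemma \ref{holes}. Summing over the dyadic cubes of generation $k$, set
$$\beta_k(w)=\sum_Q\frac1{|Q|}\int_Q\int_Q|w(y)-w(z)|\,dy\,dz.$$
Then $\int_0^\infty\beta_k(1_{\{w>c\}})dc=\beta_k(w)\leq C\sigma_k$. By Lemma \ref{seq}, for almost every $c$,
\begin{equation}\label{beta}
\sum_k(L_{k+1}^d-L_k^d)\beta_k(1_A)<\infty.
\end{equation}
Fix such a $c$. Call a dyadic cube $Q$ {\it poor} if its generation is at least $k_0$ and $|Q\cap A|<|Q|/2$. For a maximal poor cube $S$, of side $\ell(S)$, set $\delta_S(y)=(2\ell(S)-\mathrm{dist}(y,S))^+$, and let $\delta=\sup_S\delta_S$.

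If $y\in O_k$, the cube of generation $k$ containing $y$ is not poor, since otherwise $\delta(y)\geq2^{1-k}$. This cube lies in $B(y,2^{-k})$, and $(a)$ follows with Lebesgue's density theorem. As $|A|<\infty$, only finitely many cubes of generation $k_0$ are not poor, so $O_{k_0}$ is bounded. If $\delta_S(y)>0$, then $S\subset B(y,3\ell(S))$, so the complement of $A$ fills a fixed proportion of a ball centered at $y$ of radius at most $3\cdot2^{-k_0}$. This proves $(c)$.

Let $\gamma_j$ be the total measure of the maximal poor cubes of generation $j$. For $j>k\geq k_0$, such a cube $S$ lies in a cube of generation $k$ which is not poor, and $|S|\leq2|S\setminus A|$. Since $\beta_k(1_A)=\sum_Q2|Q\cap A||Q\setminus A|/|Q|$, we get $\sum_{j>k}\gamma_j\leq2\beta_k(1_A)$. Summation by parts and (\ref{beta}) give $\sum_{j>k_0}L_j^d\gamma_j<\infty$.

Now $H_k$ is covered by the sets $\{2^{-k-1}<\delta_S\leq2^{-k}\}$. For $S$ of generation $j$, this set is empty unless $k\geq j-1$, and its measure is at most $C2^{j-k}|S|$. The slow growth of $(L_k)$ gives $\sum_{k\geq j-1}L_k^d2^{j-k}\leq CL_j^d$. Finally, only finitely many cubes of generation $k_0$ contribute, because $O_{k_0}$ is bounded. This proves $(b)$. $\;\Box$\\

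Fix such a set $A$, and $k_0$ with $5\cdot2^{-k_0}\leq r_0$. By $(c)$, it suffices to prove the conclusion of the theorem almost everywhere on $G$. From (\ref{hyp}),
\begin{equation}\label{hypA}
|\{z\in A:D_r(z)>\lambda r\}|\leq C\lambda^{-q}\qquad(\lambda>0,\ 0<r\leq r_0).
\end{equation}
Fix $s\in(d,q)$ and let $O=\{\delta<2^{-k_0}\}$, a bounded open set containing $G$.

\begin{lem}\label{minor} There are $u\in W^{1,1}_{loc}(O)$ and nonnegative functions $g\in L_s(O)$, $b\in L_1(O)$ such that $u\leq f$ on $O$, $u=f$ almost everywhere on $G$, and for every $k\geq k_0$,
$$\|\nabla u\|_*\leq g+L_k^{1-d}\,b\quad\mbox{almost everywhere on }O\cap O_k.$$
\end{lem}
Proof of Lemma \ref{minor}. Set $U(y,r)=\inf_{B(y,r)}f$. Let $k\geq k_0$ and $y\in O_k$. For $z\in A\cap B(y,2^{-k})$,
$$f(z)\geq U(y,2^{-k})\geq U(y,4\cdot2^{-k})\geq f(z)-D_{5\cdot2^{-k}}(z).$$
By Lemma \ref{holes} $(a)$ and (\ref{hypA}) the two middle terms are finite. Define on $O_k$
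$$\lambda_k(y)=2^k\big(U(y,2^{-k})-U(y,4\cdot2^{-k})\big).$$
If $\lambda_k(y)>\lambda$, the set $\{z\in A:D_{5\cdot2^{-k}}(z)>\lambda2^{-k}\}$ meets $B(y,2^{-k})$ in a set of measure at least $\frac122^{-kd}$. With (\ref{hypA}) this shows that each $\lambda_k$ is bounded. With Fubini's theorem it also gives $|\{\lambda_k>\lambda\}|\leq C\lambda^{-q}$, where $C$ does not depend on $k$. Integrating this estimate yields
$$\sup_k\int_{O_k}\lambda_k^s<\infty,\qquad\int_{H_k}\lambda_k\leq C|H_k|^{1-1/q}.$$
Comparing $|H_k|$ with $L_k^{-q}$, we see that $L_k^{d-1}|H_k|^{1-1/q}\leq L_k^d|H_k|+L_k^{d-q}$. Therefore
$$b=16\sum_{k\geq k_0}L_k^{d-1}\lambda_k1_{H_k}$$
is integrable.

For $n\geq k_0$ and $y\in O$, set $\delta_n=\max(\delta,2^{-n})$ and
$$u_n(y)=\int_2^3U(y,t\delta_n(y))\,dt.$$
Given $y$, let $k=n$ if $y\in O_n$, and otherwise let $k$ be such that $y\in H_k$. Then $y\in O_k$ and $r=\delta_n(y)\in(2^{-k-1},2^{-k}]$. If $\|y'-y\|=\epsilon$, the ball $B(y',t\delta_n(y'))$ lies between the balls $B(y,tr\pm4\epsilon)$. Since $U(y,\cdot)$ is nonincreasing, for small $\epsilon$ we have
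$$|u_n(y')-u_n(y)|\leq\frac1r\int_{2r}^{3r}\big(U(y,\rho-4\epsilon)-U(y,\rho+4\epsilon)\big)d\rho\leq\frac{8\epsilon}{r}2^{-k}\lambda_k(y)\leq16\epsilon\lambda_k(y).$$
The pointwise Lipschitz constant of $u_n$ is thus bounded on $O$, and $u_n$ is locally Lipschitzian. Almost everywhere, $\|\nabla u_n\|_*\leq16\lambda_k$ on $O\cap H_k$ for $k<n$, and $\|\nabla u_n\|_*\leq16\lambda_n$ on $O\cap O_n$.

The sequence $(u_n)_n$ increases to a function $u\leq f$, and $u=u_n$ on the open set $O\setminus O_n$. On $G\cap A$ we have $f-u_n\leq D_{3\cdot2^{-n}}$, which tends to $0$ in measure by (\ref{hypA}). So $u=f$ almost everywhere on $G$, and $u$ is finite almost everywhere on $O$. The fields $1_{O\setminus O_n}\nabla u_n$ converge in $L_1(O)$, by dominated convergence. The fields $1_{O\cap O_n}\nabla u_n$ are bounded in $L_s(O)$; let $g$ be the pointwise norm of the weak limit of a subsequence. By Poincar\'e's inequality and the finiteness of $u$, the sequence $(u_n)_n$ is bounded in $L_1$ on each ball contained in $O$, hence converges there to $u$ in $L_1$. Thus $u\in W^{1,1}_{loc}(O)$ and $\|\nabla u\|_*\leq g+16\sum_j\lambda_j1_{H_j}$. As $O_k$ meets $H_j$ only for $j\geq k$, the lemma follows. $\;\Box$\\

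End of the proof of Theorem \ref{step}. Set $\rho_k=2^{-k-1}/L_k$ and $Z_k=\{y\in A:D_{\rho_k}(y)>2^{-k}\}$. Almost every $a\in G$ has the following properties, in which $B_k=B(a,2^{-k})$:\\
$(i)$ $a$ is a Lebesgue point of $u$, $u(a)=f(a)$, and $\int_{B_k}(g^s+b)=O(2^{-kd})$,\\
$(ii)$ $|B_k\setminus A|\leq\frac14(2\rho_k)^d$ for large $k$,\\
$(iii)$ $|B_k\cap Z_k|\leq\frac14(2\rho_k)^d$ for large $k$.\\
Indeed $(i)$ is Lebesgue's differentiation theorem. For $(ii)$, note that $B_k\subset O\cap O_k$, so that $L_k^d|B_k\setminus G|$ is at most the integral over $B_k$ of $\sum_jL_j^d1_{H_j}$. This function is integrable and vanishes on $G$, so the integral is $o(2^{-kd})$ for almost every $a\in G$. For $(iii)$, (\ref{hypA}) gives $|Z_k|\leq CL_k^{-q}$. By Fubini's theorem and Markov's inequality, the points $a$ where the inequality fails for the index $k$ form a set of measure at most $CL_k^{d-q}$, and the Borel-Cantelli lemma applies.

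Fix such a point $a$ and a large $k$. Put $r=2^{-k}$, take any $z\in B(a,r/2)$, and let $B'=B(z,\rho_k)\subset B_k$. The constants below may depend on $a$, but not on $k$ or $z$. Let $m_k$ be the mean of $u$ on $B_k$. By $(i)$ and Poincar\'e's inequality, $|m_j-m_{j+1}|\leq C2^{-j}$, hence $|m_k-f(a)|\leq Cr$. For almost every $y\in B_k$ (\cite{GT} Lemma 7.16),
$$|u(y)-m_k|\leq C\int_{B_k}\frac{\|\nabla u(y')\|_*}{\|y-y'\|^{d-1}}dy'\leq C\int_{B_k}\frac{g(y')+L_k^{1-d}b(y')}{\|y-y'\|^{d-1}}dy'.$$
Since $s>d$, H\"older's inequality bounds the contribution of $g$ by $Cr^{1-d/s}\|g\|_{L_s(B_k)}\leq Cr$. The mean of $\|y-y'\|^{1-d}$ over $y\in B'$ is at most $C\rho_k^{1-d}$. So the mean over $B'$ of the contribution of $b$ is at most $C(\rho_kL_k)^{1-d}r^d\leq Cr$. Therefore, for a constant $M$,
$$\frac1{|B'|}\int_{B'}|u-f(a)|\leq Mr.$$
Each of the sets $B'\setminus A$, $B'\cap Z_k$ and $B'\cap\{u<f(a)-4Mr\}$ fills at most a quarter of $B'$. Choose $y\in B'$ outside all three. As $z\in B(y,\rho_k)$,
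$$f(z)\geq f(y)-r\geq u(y)-r\geq f(a)-(4M+1)r.$$
Thus $D_{2^{-k-1}}(a)\leq(4M+1)2^{-k}$ for all large $k$, and the theorem is proved. $\;\Box$

\section{Exactness results}
\begin{thm}\label{main} Suppose that $q>d$ and that the law of $x_0$ has a density with a modulus satisfying $(\Sigma)$. For every integrand $f$ the following assertions are equivalent:\\
$(a)$ $I_f$ is Fr\'echet subdifferentiable at $x_0$ on $L_p(\Omega,\R^d)$,\\
$(b)$ $f$ has the Fr\'echet-dlcp at $x_0$.\\
When they hold, $\partial^Ff(y)$ is a singleton $\{\xi(y)\}$ for $\nu$-almost every $y$, and $\partial^FI_f(x_0)=\{\xi(x_0)\}$. In particular $x_0$ is exact.
\end{thm}
Applying this to $f$ and to $-f$ gives:

\begin{coro} Under the assumptions of Theorem \ref{main}, if $I_f$ is Fr\'echet differentiable at $x_0$, then $f$ is differentiable $\nu$-almost everywhere and $I_f'(x_0)=\nabla f(x_0)$.
\end{coro}
The condition on the modulus cannot be weakened.

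\begin{thm}\label{sharp} Let $q>d$ and let $\sigma$ be a modulus for which $(\Sigma)$ fails. There are a compact set $A\subset[0,1]^d$ with $|A|\geq1/2$, and a compactly supported function $f$, H\"older continuous of every order less than $1$, such that:\\
$(a)$ $1_A$ has modulus $\sigma$,\\
$(b)$ $\partial^Ff(y)=\emptyset$ for almost every $y\in A$,\\
$(c)$ on $L_p(\Omega,\R^d)$, $I_f$ is Fr\'echet differentiable, with derivative $0$, at every $x_0$ uniformly distributed on $A$.\\
No such point $x_0$ is exact.
\end{thm}
Points uniformly distributed on $A$ exist whenever $\mu$ is atomless.\\

Proof of Theorem \ref{main}. Theorem \ref{giner} gives $(a)\Rightarrow(b)$. Assume $(b)$. There are $C$ and $r_0>0$ such that
\begin{equation}\label{calm}
\int_\Omega\big(f(x_0+h)-f(x_0)\big)^-d\mu\leq C\|h\|_p\qquad(\|h\|_p\leq r_0),
\end{equation}
since otherwise some sequence of differential quotients would have negative parts with integrals tending to infinity. Lemma \ref{weak}, with $x^*=0$, gives (\ref{hyp}). By Theorem \ref{step}, the sets $F_m$ of Lemma \ref{lip} cover $\nu$-almost all of $\R^d$.

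By Rademacher's theorem, $\nu$-almost every $y$ belongs to some $F_m$, is a density point of $F_m$, and is a point of differentiability of $g_m$. At such a point $\xi(y):=\nabla g_m(y)\in\partial^Ff(y)$. Suppose that $D_{r_j}(y,\zeta)=o(r_j)$ along some sequence $r_j\to0$. Then $(\zeta-\xi(y))\cdot(z-y)\leq o(r_j)$ uniformly for $z\in F_m\cap B(y,r_j)$, and density forces $\zeta=\xi(y)$. It follows that $\partial^Ff(y)=\{\xi(y)\}$. Since convergence in measure gives convergence almost everywhere along a sequence, it also follows from Lemma \ref{weak} that $\partial^FI_f(x_0)\subseteq\{\xi(x_0)\}$.

It remains to show that $\xi(x_0)\in L_q$, for then Theorem \ref{giner} gives $\xi(x_0)\in\partial^FI_f(x_0)$. Fix $e\in\R^d$. As $\nu$ is absolutely continuous, $\nu\{y\in F_m:y+re\notin F_m\}\to0$ when $r\to0$. So $r^{-1}(f(y+re)-f(y))\to\xi(y)\cdot e$ in $\nu$-measure. By (\ref{calm}) and Fatou's lemma, $\int(\xi(x_0)\cdot h)^-d\mu\leq C\|h\|_p$ for every simple function $h$. Applying this to $h$ and $-h$, we conclude that $\xi(x_0)\in L_q$. $\;\Box$

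\begin{rem} The estimate (\ref{hyp}) passes to smaller weights, such as multiples of characteristic functions of cubes. So, for $q>d$, Theorem \ref{main} also holds for every lower semicontinuous density.
\end{rem}

Proof of Theorem \ref{sharp}. We dig small holes in the unit cube, and place in each one a cone steep enough to be seen from a much larger ball.

Set $\Delta_n=\sigma_{2^n}-\sigma_{2^{n+1}}$ and $\gamma_n=2^{-n}\Delta_n$. By Cauchy's condensation, $\sum_n2^{n(1-\theta)}\sigma_{2^n}^\theta=\infty$. Since $\sigma_{2^n}^\theta\leq\sum_{m\geq n}\Delta_m^\theta$ and $\theta<1$, it follows that $\sum_n2^n\gamma_n^\theta=\infty$. Choose $\epsilon_n\in(0,1]$ tending to $0$ so slowly that
\begin{equation}\label{div}
\sum_n\epsilon_n^{2d}\,2^n\gamma_n^\theta=\infty.
\end{equation}
Let $n_0$ be large, and let $J$ be the set of $n\geq n_0$ whose term in (\ref{div}) is at least $2^{-n}$. The sum over $J$ still diverges. For $n\in J$, both $\epsilon_n^{2d}$ and $\gamma_n^\theta$ lie in $[4^{-n},1]$. Hence $\lambda_n=\epsilon_n\gamma_n^{-1/q}$ satisfies
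\begin{equation}\label{log}
|\log_2\lambda_n|\leq Cn,
\end{equation}
with $C$ depending only on $d$ and $q$.

From now on $k$ ranges over the integers with $2^{n-1}<k\leq2^n$ for some $n\in J$, and $n$ denotes this index. Set $b_k=\lambda_n2^{-k}$ and $N_k=\lfloor2^{kd}\gamma_n\rfloor$. Then $b_k\to0$. If $n_0$ is large, $b_k\leq1/2$ and $N_k\geq2^{kd}\gamma_n/2$, so that
$$\sum_kN_k(\epsilon_nb_k)^d\geq\frac14\sum_{n\in J}\epsilon_n^{2d}\,2^n\gamma_n^\theta=\infty.$$
Take points $c_{k,i}$, $1\leq i\leq N_k$, independently and uniformly in $[0,1]^d$. By the second Borel-Cantelli lemma and Fubini's theorem, they can be fixed so that almost every point of $[0,1]^d$ lies in infinitely many of the balls $B(c_{k,i},\epsilon_nb_k)$. Define
$$A=[0,1]^d\setminus\bigcup_{k,i}B(c_{k,i},2^{1-k}),\qquad f(y)=-\sup_{k,i}\lambda_n\big(2^{-k}-\|y-c_{k,i}\|\big)^+.$$
The measure removed is at most $4^d\sum_{n\geq n_0}\Delta_n$, which is less than $1/2$ for large $n_0$. The function $f$ vanishes on $A$. For $\alpha<1$, the cone of index $(k,i)$ has $\alpha$-H\"older constant at most $\lambda_n2^{-k(1-\alpha)}$, which is bounded by (\ref{log}). So $f$ is $\alpha$-H\"older continuous.

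$(a)$ Let $2^{-j-1}<\|e\|\leq2^{-j}$, $j\geq1$. Adding the contributions of the unit cube and of the holes,
\begin{align*}
\int|1_A(y+e)-1_A(y)|dy&\leq C2^{-j}+C\sum_k\gamma_n\min(1,2^{k-j})\\
&\leq C2^{-j}+C\sum_{2^n\geq j}\Delta_n+C\sum_{2^n<j}2^{-n}\,2^{2^n-j}\sigma_{2^n}.
\end{align*}
Each of the three terms is at most $C\sigma_j$, because $2^{i-j}\sigma_i\leq\sigma_j$ for $i\leq j$. As $\sigma_j\leq2\sigma(\|e\|)$, this proves $(a)$.

$(b)$ If $y\in A\cap B(c_{k,i},\epsilon_nb_k)$, then $f(c_{k,i})-f(y)\leq-b_k\leq-\epsilon_n^{-1}\|c_{k,i}-y\|$. For almost every $y\in A$ this happens for arbitrarily large $k$, and then $\partial^Ff(y)=\emptyset$.

$(c)$ For $t>0$ set $t_k=2^{-k}\lambda_n^{1-q}$ and $R_k=b_k^{1/p}t^{1/q}=2^{-k}(t/t_k)^{1/q}$. Let $y\in A$, and suppose that the cone of index $(k,i)$ exceeds $t^{1-p}\|e\|^p$ at the point $y+e$. Then $\|e\|<R_k$, since the cone has height $b_k$. Also $\|e\|>2^{-k}$, since $y$ is outside the hole. So $t_k<t$ and $\|y-c_{k,i}\|<2R_k$. Consequently, for all $y\in A$ and $e\in\R^d$,
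$$|f(y+e)|\leq t^{1-p}\|e\|^p+\Phi_t(y),\qquad\Phi_t=\sum_{k:\,t_k<t}\ \sum_ib_k1_{B(c_{k,i},2R_k)}.$$
Since $b_k=\lambda_n^qt_k$ and $\gamma_n\lambda_n^q=\epsilon_n^q$,
$$\int\Phi_t\,dy\leq C\sum_{t_k<t}\gamma_nb_k(t/t_k)^{d/q}=Ct\sum_{t_k<t}\epsilon_n^q\,(t_k/t)^\theta.$$
An interval $(\tau,2\tau]$ contains $t_k$ for at most two indices $k$. Indeed it contains at most one for each value of $n$. Moreover, if the index $n'$ of $k'$ satisfies $n'\geq n+2$, then (\ref{log}) gives $\log_2(t_k/t_{k'})\geq2^{n'-2}-Cn'>1$ for large $n_0$. The last sum is therefore at most $C\sup\{\epsilon_n^q:t_k<t\}$, which tends to $0$ with $t$. We obtain, uniformly in $h$,
$$|I_f(x_0+h)-I_f(x_0)|\leq t^{1-p}\|h\|_p^p+o(t).$$
With $t=M\|h\|_p$ the right side is $(M^{1-p}+o(1))\|h\|_p$, and $M$ is arbitrary. This proves $(c)$.

By Theorem \ref{giner}, $f$ has the Fr\'echet-dlcp at $x_0$, while $L_q(\partial^Ff(x_0))=\emptyset$. So $x_0$ is not exact. $\;\Box$

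\section{The critical exponent, singular laws}
Here $q$ is again arbitrary in $(1,\infty)$. We say that $\nu$ has a singular continuous part if $\nu(P)>0$ for some Lebesgue-negligible Borel set $P$ containing no atom of $\nu$.

\begin{thm}\label{crit} $(a)$ Let $d\geq2$ and $p\geq d/(d-1)$. For every $x_0\in L_p(\Omega,\R^d)$ there is a bounded continuous $f$ such that $I_f$ is Fr\'echet differentiable at $x_0$ and $\partial^Ff(y)=\emptyset$ for $\nu$-almost every $y$ which is not an atom. Hence $x_0$ is exact if and only if $\nu$ is purely atomic.\\
$(b)$ Let $d\geq1$ and $1<p<\infty$. If $\nu$ has a singular continuous part, there is a bounded Lipschitz $f$ such that $I_f$ is Fr\'echet differentiable at $x_0$ and $\partial^Ff=\emptyset$ on a set of positive $\nu$-measure. Hence $x_0$ is not exact.
\end{thm}
Together with Theorem \ref{main}, for the modulus $\sigma(r)=r$, this gives:

\begin{coro} If $x_0$ is a nondegenerate Gaussian vector, or is uniformly distributed on a cube, then $x_0$ is exact in $L_p$ if and only if $p<d/(d-1)$. In $L_2$ this happens only for $d=1$.
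\end{coro}

Proof of Theorem \ref{crit}. Both parts come from one gluing argument. Consider the following property of a Borel set $P$.\\

\noindent{\it $(\mathcal{G})$ There is a constant $\kappa$ such that, for every compact $K\subset P$ with $\nu(K)>0$, every open $O\supset K$ and every $\eta>0$, there are $g\in C^1_c(O)$ and $r\in(0,\eta)$ satisfying:\\
$(\mathcal{G}_1)$ $\sup|g|\leq\eta$ and $\|\nabla g\|_{L_q(\nu)}\leq\eta$,\\
$(\mathcal{G}_2)$ $\int_\Omega|g(x_0+h)-g(x_0)|d\mu\leq\kappa\,\nu(O)^{1/q}\|h\|_p$ for all $h\in L_p$,\\
$(\mathcal{G}_3)$ $\inf_{B(y,r)}g\leq g(y)-r$ for all $y\in K$ outside a set of $\nu$-measure at most $\eta$.}

\begin{prop}\label{glue} Let $P$ satisfy $(\mathcal{G})$, have positive $\nu$-measure and contain no atom. There is a bounded continuous $f$ such that $I_f$ is Fr\'echet differentiable at $x_0$ and $\partial^Ff=\emptyset$ $\nu$-almost everywhere on $P$. If the functions $g$ can be taken $\kappa$-Lipschitzian, there is a bounded Lipschitz $f$ such that $I_f$ is Fr\'echet differentiable at $x_0$ and $\partial^Ff=\emptyset$ on a set of positive $\nu$-measure.
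\end{prop}
Proof of Proposition \ref{glue}. Enumerating the pieces of partitions of $P$ into $1,2,3,\dots$ sets of equal measure, we get Borel sets $P_j\subset P$ with $0<\nu(P_j)\to0$ which cover each point of $P$ infinitely often. Start with $f_0=0$ and $s_0=\nu(P)/2$. Suppose $f_{j-1}\in C_c^1(\R^d)$ and $s_{j-1}>0$ are built, and set $\eta_j=2^{-j}s_{j-1}$. Take $W_j=\R^d$ for the first assertion, and $W_j=\{\|\nabla f_{j-1}\|_*<1\}$ for the second.

Choose a compact $K_j\subset P_j\cap W_j$ with $\nu((P_j\cap W_j)\setminus K_j)\leq\eta_j$, and an open $O_j$ with $K_j\subset O_j\subset W_j$ and $\nu(O_j)\leq2\nu(P_j)$. Let $g_j,r_j$ be given by $(\mathcal{G})$ for $K_j,O_j,\eta_j$; if $\nu(K_j)=0$, take $g_j=0$ and $r_j=\eta_j/2$. Set $f_j=f_{j-1}+g_j$ and
$$R_j(y,e)=f_j(y+e)-f_j(y)-\nabla f_j(y)\cdot e.$$
As $f_j\in C_c^1$, for every $\epsilon>0$ we have $|R_j(y,e)|\leq\epsilon\|e\|+C_{j,\epsilon}\|e\|^p$. So we can choose $s_j\in(0,r_j]$ such that
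$$|R_j(y,e)|\leq\frac{\|e\|}{j}\ \mbox{ if }\|e\|\leq s_j,\qquad\int_\Omega|R_j(x_0,h)|d\mu\leq\frac{\|h\|_p}{j}\ \mbox{ if }\|h\|_p\leq s_j.$$
Then $s_j\leq r_j<s_{j-1}/2$ and $\sum_{i>j}\eta_i\leq2^{-j}s_j$. Hence $f=\sum_ig_i$ converges uniformly, and $\xi=\sum_i\nabla g_i$ converges absolutely in $L_q(\nu)$ and $\nu$-almost everywhere. For $j\geq2$,
\begin{equation}\label{dec}
f(y+e)-f(y)-\xi(y)\cdot e=R_{j-1}(y,e)+\big(g_j(y+e)-g_j(y)\big)-\sum_{i\geq j}\nabla g_i(y)\cdot e+E_j,
\end{equation}
with $|E_j|\leq2^{1-j}s_j$. If $s_j<\|h\|_p\leq s_{j-1}$, the integral of the absolute value of (\ref{dec}) at $(x_0,h)$ is at most
$$\Big(\frac1{j-1}+\kappa(2\nu(P_j))^{1/q}+\sum_{i\geq j}\eta_i+2^{1-j}\Big)\|h\|_p.$$
So $I_f$ is Fr\'echet differentiable at $x_0$, with derivative $\xi(x_0)$.

By the Borel-Cantelli lemma, $\nu$-almost every $y\in P\cap\bigcap_jW_j$ satisfies the inequality in $(\mathcal{G}_3)$ for infinitely many $j$. For these $j$ there is $e$ with $\|e\|<r_j$ and $g_j(y+e)-g_j(y)\leq-r_j/2$, while the other terms on the right of (\ref{dec}) are $o(r_j)$. Thus $\xi(y)\notin\partial^Ff(y)$. On the other hand, Lemma \ref{weak} applied to $-f$ shows that, for $\nu$-almost every $y$ and along a sequence of radii $r\to0$,
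$$\sup_{\|e\|<r}\big(f(y+e)-f(y)-\xi(y)\cdot e\big)=o(r).$$
This forces $\partial^Ff(y)\subseteq\{\xi(y)\}$. Hence $\partial^Ff=\emptyset$ $\nu$-almost everywhere on $P\cap\bigcap_jW_j$, which proves the first assertion.

In the second case $g_j$ is supported in $W_j$, so $\|\nabla f_j\|_*\leq1+\kappa$ by induction, and $f$ is Lipschitzian. The complement of $\bigcap_jW_j$ is contained in $\{\sum_i\|\nabla g_i\|_*\geq1\}$, whose measure is at most $\sum_i\eta_i\leq\nu(P)/2$. $\;\Box$

\begin{lem}\label{pit} If $q\leq d$, every Borel set satisfies $(\mathcal{G})$.
\end{lem}
Proof of Lemma \ref{pit}. We use the classical logarithmic cut-off, centered at points where $\nu$ is not concentrated. In this proof $C$ depends only on $d$ and $q$. Let $K,O,\eta$ be given, and let $O$ contain the $2\delta_0$-neighbourhood of $K$. Choose $r=2^{-k}<\min(\eta,\delta_0/2)$ with $\nu(O)(\delta_0/r)^q\geq1$.

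For each dyadic cube $Q$ of side $r$ which meets $K$, the concentric triple $3Q$ lies in $O$. The weak type maximal inequality for the restriction of $\nu$ to $3Q$ gives a point $c_Q\in Q$ such that $\nu(B(c_Q,R))\leq C\nu(3Q)(R/r)^d$ for all $R\leq r$. Let $\varrho$ be the distance to the finite set of the $c_Q$. Then
\begin{equation}\label{rho}
\nu\{\varrho<R\}\leq C\nu(O)(R/r)^q\qquad(R>0).
\end{equation}
For $R\leq r$ this follows by summation, since $q\leq d$. For $r\leq R\leq\delta_0$ the set lies in $O$. For $R\geq\delta_0$ it follows from the choice of $r$.

Fix $\chi\in C_c^1(B(0,1))$ with $0\leq\chi\leq1$ and $\chi=1$ on $B(0,1/2)$. For $m$ so large that the balls $B(c_Q,2^{-m})$ are disjoint and lie in $O$, set
$$g(y)=-\frac rm\sum_Q\sum_{i=m+1}^{2m}\chi\big(2^i(y-c_Q)\big),\qquad M(y)=\sup_{\|z-y\|\leq\varrho(y)/2}\|\nabla g(z)\|_*.$$
Then $-r\leq g\leq0$, $g(c_Q)=-r$, and $g=0$ on $\{\varrho\geq2^{-m}\}$. Moreover $M\leq Cr/(m\varrho)$, and $M$ vanishes unless $2^{-2m-2}\leq\varrho\leq2^{-m}$. Using (\ref{rho}) on each dyadic range of $\varrho$, we get $\int M^qd\nu\leq Cm^{1-q}\nu(O)$. As $q>1$, $(\mathcal{G}_1)$ holds for large $m$. So does $(\mathcal{G}_3)$, by (\ref{rho}) and because $c_Q\in B(y,r)$ for $y\in Q$.

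Distinguishing the cases $2\|e\|\leq\varrho(y)$ and $2\|e\|>\varrho(y)$, we have for every $R>0$
$$|g(y+e)-g(y)|\leq M(y)\|e\|+r1_{\{\varrho<2R\}}(y)+r(\|e\|/R)^p.$$
Given $h\neq0$, choose $R$ so that $\nu(O)(R/r)^q=(\|h\|_p/R)^p$. Since $1/p+1/q=1$, this common value equals $\nu(O)^{1/q}\|h\|_p/r$. Integrating at $(x_0,h)$ and using (\ref{rho}) gives $(\mathcal{G}_2)$. $\;\Box$\\

For singular laws we use \cite{DR} Corollary 1.13: {\it if $T$ is a finite measure on $\R^d$ with values in the $d\times d$ matrices, and the divergence of each row is a finite measure, then $dT/d|T|$ has rank at most $d-1$ almost everywhere for the Lebesgue-singular part of $|T|$.} The functions $\psi_n$ below play the part of the width functions of G. Alberti and A. Marchese \cite{AM}. The description of tangent directions by duality goes back to G. Bouchitt\'e, T. Champion and C. Jimenez \cite{BCJ}.

\begin{lem}\label{sing} For every $q$, each Lebesgue-negligible Borel set satisfies $(\mathcal{G})$ with $\kappa=17$ and with $\kappa$-Lipschitz functions.
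\end{lem}
Proof of Lemma \ref{sing}. Let $K,O,\eta$ be given. Let $\mathcal{N}$ be the space of finite $\R^d$-valued measures whose divergence is a finite measure. For a measure $T$, write $T_\nu$ for the density of its $\nu$-absolutely continuous part. Choose $T^i\in\mathcal{N}$ such that the $T^i_\nu$ are $L_1(\nu)$-dense in $\{T_\nu:T\in\mathcal{N}\}$. By the result just quoted, no $d$ of the vectors $T^i_\nu(y)$ are independent on a subset of $K$ of positive $\nu$-measure. Hence there is a Borel field $v$, with $\|v\|_*=1_K$ $\nu$-almost everywhere, orthogonal to all the $T_\nu^i$. By density, $v\cdot T_\nu=0$ $\nu$-almost everywhere for every $T\in\mathcal{N}$.

We claim that, in $C_0(\R^d)\times C_0(\R^d)^d\times L_q(\nu)^d$, the point $(0,0,v)$ lies in the closure of the convex set
$$\{(\psi,\nabla\psi-b,\nabla\psi):\ \psi\in C_c^1(\R^d),\ b\in C_0(\R^d)^d,\ \sup\|b\|_*\leq1\}.$$
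Otherwise it is strictly separated from this set by a triple $(\alpha,\tau,\zeta)$, made of two finite measures and an element of $L_p(\nu)^d$. The part which is linear in $\psi$ must vanish, so $\mathrm{div}(\tau+\zeta\nu)=\alpha$. The separation then says that $\int\zeta\cdot v\,d\nu$ exceeds the total variation of $\tau$. But $\tau+\zeta\nu\in\mathcal{N}$ gives $\int\zeta\cdot v\,d\nu=-\int\tau_\nu\cdot v\,d\nu$, a contradiction.

Multiplying by a cut-off function equal to $1$ on $K$, we obtain functions $\psi_n\in C^1$, supported in a fixed compact set $K'\subset O$, such that $\psi_n\to0$ uniformly, $\|\nabla\psi_n\|_*\leq2$, and $\nabla\psi_n\to v$ in $L_q(\nu)$. Take $n$ large and $g=4(\psi_n-\psi_l)$ with $l>n$. Whatever $l$ is, $g$ is $16$-Lipschitzian and satisfies $(\mathcal{G}_1)$. For $y\notin O$,
$$|g(y+e)-g(y)|\leq\frac{\sup|g|}{\mathrm{dist}(K',\R^d\setminus O)}\|e\|\leq\nu(O)^{1/q}\|e\|.$$
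With H\"older's inequality on $\{x_0\in O\}$, this gives $(\mathcal{G}_2)$.

Finally, as $n$ is large, $\|\nabla\psi_n\|_*>3/4$ on $K$ outside a set of measure at most $\eta$. By uniform continuity of $\nabla\psi_n$, there is $r<\eta$ such that $\inf_{B(y,r)}\psi_n\leq\psi_n(y)-r/2$ at all these points. Choosing $l$ with $\sup|\psi_l|\leq r/8$ gives $(\mathcal{G}_3)$. $\;\Box$\\

End of the proof of Theorem \ref{crit}. For $(a)$, let $P$ be the complement of the set of atoms. If $\nu(P)=0$, take $f=0$; the point $x_0$ is exact by Proposition \ref{atom}. If $\nu(P)>0$, apply Lemma \ref{pit} and Proposition \ref{glue}. For $(b)$, apply Lemma \ref{sing} and Proposition \ref{glue} to a Lebesgue-negligible Borel set of positive $\nu$-measure containing no atom. In both constructions $\partial^FI_f(x_0)\neq\emptyset$, so $f$ has the Fr\'echet-dlcp at $x_0$, while $L_q(\partial^Ff(x_0))=\emptyset$. Hence $x_0$ is not exact. $\;\Box$

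\begin{thebibliography}{99}
\bibitem{AM} G. Alberti, A. Marchese, On the differentiability of Lipschitz functions with respect to measures in the Euclidean space, Geom. Funct. Anal. 26 (2016), 1--66.
\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, Gradient Flows in Metric Spaces and in the Space of Probability Measures, 2nd ed., Birkh\"auser, 2008.
\bibitem{AMa} L. Ambrosio, J. Mal\'y, Very weak notions of differentiability, Proc. Roy. Soc. Edinburgh Sect. A 137 (2007), 447--455.
\bibitem{BCJ} G. Bouchitt\'e, T. Champion, C. Jimenez, Completion of the space of measures in the Kantorovich norm, Riv. Mat. Univ. Parma (7) 4* (2005), 127--139.
\bibitem{Ca} A. P. Calder\'on, On the differentiability of absolutely continuous functions, Riv. Mat. Univ. Parma 2 (1951), 203--213.
\bibitem{Ce} L. Cesari, Sulle funzioni assolutamente continue in due variabili, Ann. Scuola Norm. Sup. Pisa 10 (1941), 91--101.
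\bibitem{Ch} N. H. Chieu, The Fr\'echet and limiting subdifferentials of integral functionals on the spaces $L_1(\Omega,E)$, J. Math. Anal. Appl. 360 (2009), 704--710.
\bibitem{DR} G. De Philippis, F. Rindler, On the structure of $\mathcal{A}$-free measures and applications, Ann. of Math. 184 (2016), 1017--1039; arXiv:1601.06543.
\bibitem{Ev} P. Evgeniev, Decomposability of Clarke's subdifferential of integral functionals on Lebesgue spaces, arXiv:2612.11621 (2026).
\bibitem{GT} D. Gilbarg, N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.
\bibitem{Gi} E. Giner, A useful underestimate for the convergence of integral functionals, arXiv:1506.06005 (2015).
\bibitem{GP} E. Giner, J.-P. Penot, Subdifferentiation of integral functionals, Math. Program. 168 (2018), 401--431.
\bibitem{LTD} N. Lanzetti, A. Terpin, F. D\"orfler, Variational analysis in the Wasserstein space, arXiv:2406.10676 (2024).
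\bibitem{Ma} J. Mal\'y, A simple proof of the Stepanov theorem on differentiability almost everywhere, Exposition. Math. 17 (1999), 59--61.
\bibitem{Pe} J.-P. Penot, Image space approach and subdifferentials of integral functionals, Optimization 60 (2011), 69--87.
\bibitem{Ro} R. T. Rockafellar, Integrals which are convex functionals, Pacific J. Math. 24 (1968), 525--539.
\end{thebibliography}
\end{document}
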